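# Honest inference for the Wasserstein distance between mixing measures with many topics

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study confidence intervals for the Wasserstein distance between the mixing measures of two documents of $N$ words. When $\tau$ topics are active, this distance is known to be estimable only at about the rate $\sqrt{\tau/N}$ in the worst case. We show that an interval can be valid at all mixture weights and yet be far shorter than this at most of them.

For a known dictionary with a left inverse of bounded $\ell_1$ norm, we construct intervals with finite-sample coverage for every ground metric and any number of topics and words. Averaged over uniformly distributed $\tau$-sparse weights, their length is at most $N^{-1/2}+\tau/N$, up to logarithmic factors. An independently estimated dictionary adds only its error bound. We prove that this length is optimal, up to logarithmic factors, when the documents share their active topics and the triangle inequality holds with a uniform margin. In that setting, root-$N$ inference breaks down near $\tau=\sqrt N$.

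For the total variation distance with observed topic labels, uniform weights and $\tau\le N^{1-\eta}$, we find the exact order $N^{-1/2}+\tau/(N\log N)$. Below the threshold, for a known well-conditioned dictionary and dense random weights that are not too small, we also give a uniformly asymptotically valid interval of efficient length.

## 1. Introduction

The Wasserstein distance between mixing measures is a standard tool for comparing mixtures [16]. Bing, Bunea and Niles-Weed [2] characterized it as the largest jointly convex extension of a metric on the mixture components. They also obtained two statistical results for topic models.

The first is a minimax lower bound of order $\sqrt{\tau/N}/\log\tau$, for well-conditioned dictionaries and ground metrics equivalent to total variation. It nearly matches the upper bound in [3]. The second is a confidence interval of length $O(N^{-1/2})$, which is asymptotically valid at each parameter when the number $K$ of topics is fixed.

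These results suggest that root-$N$ inference requires a bounded number of topics. Moreover, the coverage of that interval is not uniform in the weights, even for $K=2$ (Remark 1). This leaves two problems.

(i) Can an interval be valid at all weights, and still have root-$N$ length for typical documents, when the number of topics grows?

(ii) How many active topics can such an interval accommodate?

We answer (i) affirmatively for well-conditioned dictionaries. Under a margin condition on the metric, the answer to (ii) is $\sqrt N$, up to logarithmic factors. In both answers, "typical" refers only to length, which is averaged over a distribution of weights such as the Dirichlet. Coverage is required at every parameter.

## 2. Our contributions

### 2.1. Background on topic models

The dictionary $A$ is a $p\times K$ matrix with columns $A_k$ in the simplex $\Delta_p$. Two independent documents consist of $N\ge3$ i.i.d. words from $A\alpha$ and from $A\beta$, where $\alpha,\beta\in\Delta_K$. If only counts are recorded, we put the words in random order. The ground metric $d_{kl}=d(A_k,A_l)$ is scaled to be at most one.

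Set $\theta=\alpha-\beta$. By Kantorovich–Rubinstein duality, the distance between the mixing measures is $W(\alpha,\beta)=\Phi(\theta)$, where
$$
\Phi(x)=\max_{f\in\mathcal F}f^\top x,\qquad \mathcal F=\{f\in[-\tfrac12,\tfrac12]^K:\ f_k-f_l\le d_{kl}\ \text{for all }k,l\}.
$$
A maximizer is called a *potential at $x$*. We write $f^*$ for a measurably chosen potential at $\theta$.

Fix $0<\delta\le1/4$. An interval $I$ is *honest* if
$$
\inf_{\alpha,\beta\in\Delta_K}\mathbb P_{\alpha,\beta}\{W(\alpha,\beta)\in I\}\ge1-\delta .
$$
All our intervals are intersected with $[0,1]$, and are empty if their endpoints cross. Following Pratt [17], we compare honest intervals by their average length under a prior $\pi$, and define
$$
\mathcal L_N(\pi)=\inf_{I\text{ honest}}\ \mathbb E_\pi|I| .
$$
Our main example is $\pi_{\tau,a}$, for $\tau\ge2$ and $a\ge1$. Under it, $\alpha$ and $\beta$ are independent Dirichlet$(a,\dots,a)$ vectors on a common set of $\tau$ topics. The case $a=1$ is the uniform distribution on a face of the simplex.

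We measure conditioning by $\kappa=\inf_{v\ne0}\|Av\|_1/\|v\|_1$, as in [2], or by the largest column $\ell_1$ norm $b$ of a left inverse of $A$. Since $\kappa\ge1/b$, a bound on $b$ is the stronger assumption. We say that $A$ has *anchor mass* $\gamma$ if each topic gives probability at least $\gamma$ to words that no other topic uses. Such a dictionary has a left inverse with $b\le1/\gamma$.

The letters $c,C$ denote positive universal constants, and subscripts indicate any dependence.

### 2.2. Honest intervals of near-parametric length

We give three constructions. None of them uses the prior or the sparsity level.

1. With observed topic labels, Theorem 1 gives an honest interval of average length $O(N^{-1/2}+\tau\sqrt a/N)$ under $\pi_{\tau,a}$.
2. For bounded $b$, Theorem 2 gives the same conclusion up to a factor $\log^2(KN)$. Here $K$ and $p$ may exceed $N$, and there is no minimum-weight condition.
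3. For known $A$, with $\kappa$ bounded below and $K$ slightly smaller than $\sqrt N$, Theorem 3 gives uniform asymptotic coverage. The length is efficient at typical dense weights that are not too small.

Earlier limit laws for discrete Wasserstein distances treat a fixed finite or countable space [2, 19, 21]. They rest on the directional delta method [6, 7].

Our intervals use a known principle instead. An optimal value is bounded on one side by its plug-in estimate, and on the other by a fitted solution evaluated on fresh data [14]. See [9] for held-out transport potentials. Our contribution is to bound the gap between the two sides in growing dimension, and to show that this gap is essentially unavoidable. The proof of Theorem 1 is related to the Bayesian correction of the optimizer's curse [18]. The bounded-density condition in Theorem 2 is borrowed from smoothed analysis [1].

### 2.3. Lower bounds for the length of honest intervals

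Suppose that the triangle inequality holds with a uniform margin and that $4a\tau\log N\le N$. Theorem 4 shows that, for every dictionary,
$$
\mathcal L_N(\pi_{\tau,a})\gtrsim \frac1{\sqrt N}+\frac{\tau\sqrt a}{N\log N}.
$$
Theorem 5 shows that this bound, including its logarithm, is attained for the total variation distance with observed labels, $a=1$ and $K=\tau\le N^{1-\eta}$.

The lower bounds of [2, 10], and the recent ones of [11, 13], concern the worst parameter, so they can design both competing priors. Here one prior is prescribed. We hide a perturbation inside it and compare the two posteriors. The perturbation uses moment matching [5, 12] and the idea of a multiplicative gap from [2].

## 3. Honest inference from observed topic labels

In this section $A$ is the identity matrix. This is the usual two-sample problem on a finite metric space.

Split each document into two blocks of size $n=\lfloor N/2\rfloor$. Let $\hat\theta^{(1)},\hat\theta^{(2)}$ be the differences of the empirical frequencies, and let $\hat f$ be a potential at $\hat\theta^{(1)}$. With $r=\sqrt{\log(2/\delta)/n}$, define
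$$
I_1=\big[\hat f^\top\hat\theta^{(2)}-r,\ \ \Phi(\hat\theta^{(1)})+r\big].
$$

**Theorem 1.** *The interval $I_1$ is honest for every $K$ and $d$. If $\alpha$ and $\beta$ are independent Dirichlet vectors with means $\alpha^0,\beta^0$ and parameter sums $T,T'$, then*
$$
\mathbb E|I_1|\le 2r+\sqrt{2/n}+\frac{T\,\mathbb EW(\alpha,\alpha^0)+T'\,\mathbb EW(\beta,\beta^0)}{n}.
$$
*The last term is at most $(T+T')/n$. Under $\pi_{\tau,a}$ it is at most $\tau\sqrt a/n$.*

The proof is in Appendix A.2.

**Remark 1 (Pointwise validity does not imply honesty).** Take $K=2$, $d_{12}=1$, $\beta_1=1/2$ and $\alpha_1=1/2+h/\sqrt N$. With the tuning prescribed by the theory of [2], their estimated set of optimal potentials contains all feasible potentials with probability tending to one. Their interval is then calibrated on the law of $|Z|$, for a centered Gaussian $Z$. The actual rescaled error converges to $|h+Z|-h$. As $h\to\infty$, the limiting coverage therefore tends to $(1-\delta)/2$.

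## 4. Inference for the Wasserstein distance in topic models with many topics

### 4.1. Typical weights

Dirichlet conjugacy is lost when the labels are hidden. We replace it by an anti-concentration condition.

**Definition.** A prior is *$(M,\Lambda)$-diffuse* if it has the following three properties.

- The vectors $\alpha$ and $\beta$ are supported on fixed sets $S_0$ and $S_0'$.
- For $k\in S_0$, the conditional density of $\alpha_k$ given $\beta$ and $(\alpha_l/(1-\alpha_k))_{l\ne k}$ is at most $M$. The same holds with the documents exchanged.
- There is a fixed vector $\bar\alpha$ with $\|\bar\alpha\|_1\le\Lambda$ such that $\alpha,\beta\le\bar\alpha$ coordinatewise with probability at least $1-2/N$.

Each active weight then has mean at least $1/(2M)$, so
$$
|S_0|,\ |S_0'|\le 2M. \tag{1}
$$

The prior $\pi_{\tau,a}$ is diffuse with $M=\tau\sqrt{3a}$ and $\Lambda=e(1+q/a)$, where $q=\lceil\log(\tau N)\rceil$. To see this, note that $\alpha_k$ is independent of the conditioning variables. It is log-concave with variance at least $1/(3a\tau^2)$, and a log-concave density is bounded by the reciprocal of its standard deviation. The envelope follows from $\mathbb E\alpha_k^q\le\{(a+q)/(a\tau)\}^q$ and Markov's inequality.

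### 4.2. Finite-sample inference for sparse mixing measures

The procedure takes as input a $K\times p$ matrix $B$, a metric $\hat d\le1$, and numbers $b\ge1$ and $\epsilon\ge0$ such that
$$
\max_j\|B_{\cdot j}\|_1\le b,\qquad \max_k\|BA_k-e_k\|_1\le\epsilon,\qquad \max_{k,l}|\hat d_{kl}-d_{kl}|\le\epsilon . \tag{2}
$$
For a known dictionary, take a left inverse $B$, together with $\hat d=d$ and $\epsilon=0$. In this subsection, $\Phi$ and the potentials are computed with $\hat d$.

Split each document into three blocks of size $n=\lfloor N/3\rfloor$. Let $\hat\alpha^{(i)}$ and $\hat\beta^{(i)}$ be the averages of $B_{\cdot Y}$ over the words $Y$ of block $i$. Put $\ell=\log(KN)$ and $\lambda=b\ell/n$.

The first block selects topics. Let $\hat\mu_k$ be the average of $|B_{kY}|$ over that block of the first document, and set
$$
S=\big\{k:\ \hat\alpha^{(1)}_k>7\sqrt{\lambda(\hat\mu_k+\lambda)}\big\}.
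$$
Define $S'$ in the same way from the second document. Write $x_S$ for $x$ with its coordinates outside $S$ set to zero, and put
$$
\hat x=\hat\alpha^{(2)}_S-\hat\beta^{(2)}_{S'},\qquad \hat s=\sum_{k\notin S}\hat\alpha^{(2)}_k+\sum_{k\notin S'}\hat\beta^{(2)}_k .
$$
Let $\hat f$ be a potential at $\hat x$, and let $r=b\sqrt{\log(2/\delta)/n}+2\epsilon$. Our interval is
$$
I_2=\big[\hat f^\top(\hat\alpha^{(3)}-\hat\beta^{(3)})-r,\ \ \Phi(\hat x)+\hat s/2+r\big].
$$
Computing it requires one linear program.

**Theorem 2.** *Under (2), the following hold for all $K$, $p$ and $N$.*

*(a) The interval $I_2$ is honest.*

*(b) If $\alpha$ and $\beta$ each have at most $\tau$ nonzero entries, then $\mathbb E_{\alpha,\beta}|I_2|\le C\big(r+b\sqrt{\tau\ell/N}\big)$.*

*(c) Under every $(M,\Lambda)$-diffuse prior,*
$$
\mathbb E|I_2|\le C\Big(r+\frac{b^2M\Lambda\,\ell}{N}\Big).
$$
*In particular, the bound under $\pi_{\tau,a}$ is $C(r+b^2\tau\sqrt a\,\ell^2/N)$.*

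The proof is in Appendix A.3.

**Remark 2 (Adaptation to sparsity).** Part (b) adapts to $\tau$ while coverage holds on the whole simplex. This kind of adaptation is generally impossible in sparse regression [4]. It is possible here because the weights are nonnegative, so the mass missed by $S$ is a linear functional.

**Remark 3 (Estimated dictionaries).** Let $\hat A$ be independent of the two documents and their weights, with $\max_k\|\hat A_k-A_k\|_1\le\epsilon_A$ after relabeling. Suppose that $A$ has a left inverse $B_0$ of norm $b_0\le1/(2\epsilon_A)$. Then $(B_0\hat A)^{-1}B_0$ is a left inverse of $\hat A$ of norm at most $2b_0$.

Let $B$ be a left inverse of $\hat A$ of smallest norm $b$. For the total variation ground metric, (2) holds with $\epsilon=b\epsilon_A\le 2b_0\epsilon_A$. For bounded $b_0$, the rates are therefore unchanged when $\epsilon_A=O(N^{-1/2})$. The limit theorem of [2] assumes $\epsilon_A=o(N^{-1/2})$.

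### 4.3. Efficient inference below the threshold

Now let $A$ be known, and discard its zero rows. For a positive vector $w$, define
$$
H(w)=\sum_j\frac{A_{j\cdot}A_{j\cdot}^\top}{(Aw)_j},\qquad B(w)_{\cdot j}=\frac{H(w)^{-1}A_{j\cdot}}{(Aw)_j},\qquad \Sigma(w)=H(w)^{-1}-\frac{ww^\top}{\|w\|_1}.
$$
The matrix $B(w)$ is a left inverse of $A$, and $\Sigma(\alpha)$ is the efficient covariance matrix appearing in [2]. The estimators below are regularized, sample-split versions of the one-step estimator of that paper.

Split each document into blocks of sizes $n$, $n$ and $m=N-2n$, where $n=\lfloor N/\log N\rfloor$. By the Hahn–Banach theorem, $A$ has a left inverse with entries bounded by $1/\kappa$. Apply it to the word frequencies of the first block to obtain $\hat\alpha^{(1)}$, and put
$$
t=3\kappa^{-1}\sqrt{\log (N)/n},\qquad w_k=\max\{\hat\alpha^{(1)}_k+2t,\ t\}.
$$
Define $w'$ in the same way from the second document.

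For $i=2,3$, apply $B(w)$ and $B(w')$ to the frequencies of block $i$ in the respective documents, and let $\hat\theta^{(i)}$ be the difference. Let $\hat f$ be a potential at $\hat\theta^{(2)}$. Put $Q=\Sigma(w)+\Sigma(w')$ and $\|f\|_Q^2=f^\top Qf$.

Let $\hat q$ be the $(1-\delta/2)$-quantile, given the data, of $\Phi(\hat\theta^{(3)}+Z/\sqrt m)$ with $Z\sim\mathcal N(0,Q)$. Let $z$ be the standard normal quantile of the same level, and let $e_N=(\log N)^{-1/4}$. Define
$$
I_3=\Big[\hat f^\top\hat\theta^{(3)}-\frac{z\|\hat f\|_Q+e_N}{\sqrt m},\ \ \hat q+\frac{e_N}{\sqrt m}\Big].
$$

**Theorem 3.** *Let $K,p,A,d$ depend on $N$, with $\kappa$ bounded below and $K\log N=o(\sqrt N)$.*

*(a) We have $\liminf_N\inf_{\alpha,\beta}\mathbb P_{\alpha,\beta}\{W(\alpha,\beta)\in I_3\}\ge1-\delta$.*

*(b) Under $(M,\Lambda)$-diffuse priors with $S_0=S_0'=[K]$ and $M\Lambda\log N=o(\sqrt N)$, we have $|I_3|=O_{\mathbb P}(N^{-1/2})$.*

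*(c) If in addition $\min_k(\alpha_k\wedge\beta_k)\sqrt N/\log N\to\infty$ in probability, then*
$$
\sqrt N\,|I_3|=2z\sqrt{f^{*\top}\{\Sigma(\alpha)+\Sigma(\beta)\}f^*}+o_{\mathbb P}(1).
$$

The proof is in Appendix A.4.

The length in (c) is that of the efficient Wald interval for an observer who is told $f^*$. The conditions of (b) hold for $\pi_{K,1}$ when $K\log^2N=o(\sqrt N)$. Those of (c) hold for $\pi_{K,\log N}$ when $K\log^{3/2}N=o(\sqrt N)$.

## 5. Lower bounds and the threshold for root-$N$ inference

We say that $d$ has *margin* $\gamma\in(0,1]$ if
$$
d_{kl}+d_{kl'}-d_{ll'}\ge\gamma\qquad\text{whenever }k\notin\{l,l'\}. \tag{3}
$$
The case $l=l'$ is included. If $A$ has anchor mass $\gamma$, the total variation ground metric has margin $\gamma$. Indeed, the anchor words of topic $k$ contribute at least $\gamma$ to (3), and every other word contributes a nonnegative amount.

**Theorem 4.** *Let $A$ be any known dictionary and let $d$ have margin $\gamma$. If $4a\tau\log N\le N$, then*
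$$
\mathcal L_N(\pi_{\tau,a})\ge c_\gamma\Big(\frac1{\sqrt N}+\frac{\tau\sqrt a}{N\log N}\Big).
$$

The proof is in Appendix A.5. The bound applies even to intervals that know the prior and the active topics.

**Corollary 1.** *Let $A$ be known with anchor mass $\gamma$, and let $d$ be the total variation distance. If $4a\tau\log N\le N$, then*
$$
c_\gamma\Big(\frac1{\sqrt N}+\frac{\tau\sqrt a}{N\log N}\Big)\le\mathcal L_N(\pi_{\tau,a})\le C_{\gamma,\delta}\Big(\frac1{\sqrt N}+\frac{\tau\sqrt a}{N}\Big).
$$

*Proof.* The lower bound is Theorem 4. For the upper bound, let $\gamma_k\ge\gamma$ be the mass of the anchor words of topic $k$. Keep each occurrence of such a word with probability $\gamma/\gamma_k$. Each document then yields a Binomial$(N,\gamma)$ number of i.i.d. topic labels, and this number is independent of the weights. Apply Theorem 1 if both numbers are at least $\max\{3,\gamma N/2\}$, and return $[0,1]$ otherwise. ∎

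In this setting, with uniformly distributed weights, root-$N$ average length is possible if $\tau=O(\sqrt N)$. It is impossible if $\sqrt N\log N\ll\tau\le N/(4\log N)$. For the discrete metric we can close the remaining gap.

**Theorem 5.** *Let $A$ be the identity and $d_{kl}=\mathbf 1\{k\ne l\}$, so that $W$ is the total variation distance. Fix $\eta\in(0,1)$. For $2\le K\le N^{1-\eta}$ and $N\ge N_0(\eta,\delta)$,*
$$
\mathcal L_N(\pi_{K,1})\asymp_{\eta,\delta}\ \frac1{\sqrt N}+\frac{K}{N\log N}.
$$

The proof is in Appendix A.6. The threshold here is exactly $K\asymp\sqrt N\log N$. When $\log K\asymp\log N$, the second term is the square of the minimax rate found in [10].

**Remark 4 (Credible intervals).** With observed labels and independent Dirichlet priors, the Poincaré inequality for the Dirichlet law [20] bounds the posterior variance of $W$ by $1/(2N)$, for every $\tau$. Credible intervals of root-$N$ length therefore always exist. Under the conditions of Theorem 4, they cannot be honest above the threshold.

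**Remark 5 (What remains open).** We do not determine the logarithmic factor for general metrics and dictionaries. We also do not know whether (3) can be weakened to a lower bound on the distances between topics.

## Appendix A. Proofs

### A.1. Three lemmas on convexity

For fixed $(\alpha,\beta)$, define
$$
R(y)=\Phi(\theta+y)-\Phi(\theta)-f^{*\top}y .
$$
This function is convex, nonnegative and 1-Lipschitz in $\ell_1$, and $R(0)=0$.

**Lemma 1.** *If $f$ is a potential at $\theta+y$, then*
$$
0\le\Phi(\theta)-f^\top\theta\le(f-f^*)^\top y\le R(2y).
$$

*Proof.* The first inequality holds because $f\in\mathcal F$. The second restates $f^\top(\theta+y)\ge f^{*\top}(\theta+y)$. The same fact gives $\Phi(\theta+2y)\ge f^{*\top}(\theta+y)+f^\top y$, which is the third. ∎

Let $\Pi_\alpha x=x-(\mathbf 1^\top x)\alpha$. For $v,v'\in\mathbb R_+^K$, take independent $G\sim\mathcal N(0,\operatorname{diag}v)$ and $G'\sim\mathcal N(0,\operatorname{diag}v')$, and put
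$$
J(v,v')=\mathbb E_{G,G'}R(\Pi_\alpha G-\Pi_\beta G').
$$

**Lemma 2.** *Let $\xi_i,\xi_i'$ be independent random vectors whose $\ell_1$ norms sum to at most $\Xi$. Suppose that, with probability at least $1-\eta$,*
$$
\sum_i\xi_i\xi_i^\top\preceq\operatorname{diag}v,\qquad \sum_i\xi_i'\xi_i'^\top\preceq\operatorname{diag}v' .
$$
*Then $\zeta=\sum_i(\xi_i-\mathbb E\xi_i)$ and $\zeta'=\sum_i(\xi_i'-\mathbb E\xi_i')$ satisfy*
$$
\mathbb ER(\Pi_\alpha\zeta-\Pi_\beta\zeta')\le J(2\pi v,2\pi v')+4\Xi\eta .
$$

*Proof.* The function $\Psi(x,x')=R(\Pi_\alpha x-\Pi_\beta x')$ is convex and lies between $0$ and $2(\|x\|_1+\|x'\|_1)$. Let $g_i,g_i'$ be independent standard normal variables. Symmetrization, followed by Jensen's inequality over $|g_i|$ and $|g_i'|$, gives
$$
\mathbb E\Psi(\zeta,\zeta')\le\mathbb E\Psi\Big(\sqrt{2\pi}\sum_i g_i\xi_i,\ \sqrt{2\pi}\sum_i g_i'\xi_i'\Big).
$$
Condition on the vectors $\xi_i,\xi_i'$. On the stated event the conditional expectation is at most $J(2\pi v,2\pi v')$, because a Gaussian expectation of a convex function increases with the covariance. Off that event it is at most $4\Xi$. ∎

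The next lemma is the source of the gain. On average, the cost of noise is governed by its variance instead of its standard deviation.

**Lemma 3.** *Under an $(M,\Lambda)$-diffuse prior, if $v$ and $v'$ are deterministic and supported on $S_0$ and $S_0'$, then*
$$
\mathbb EJ(v,v')\le5M(\|v\|_1+\|v'\|_1).
$$

*Proof.* The linear term of $R$ has mean zero, so we must bound the expected increase of $\Phi$. Since $\Pi_\alpha G=\sum_kG_k(e_k-\alpha)$, we can add these summands one at a time.

At step $k$, write $\alpha=u+t(e_k-u)$, where $t=\alpha_k$ and $u\in\Delta_K$ has $u_k=0$. Condition on $u$, $\beta$ and $(G_l)_{l<k}$, and put $s=\sum_{l<k}G_l$. The values of $\Phi$ before and after the step are
$$
\phi\big((1-s)t\big)\quad\text{and}\quad\phi\big((1-s)t+(1-t)G_k\big).
$$
Here $\phi(y)=\Phi(x_0+y(e_k-u))$, and $x_0$ does not depend on $t$.

The function $\phi$ is convex, piecewise linear and 1-Lipschitz. It is therefore an affine function plus a nonnegative combination of functions $|y-c|$ with total weight at most one. For a symmetric variable $X$,
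$$
\mathbb E|y+X|-|y|=\mathbb E(|X|-|y|)_+ .
$$
If $s\le1/2$, the expected increment is thus at most
$$
\sup_c\ M\,\mathbb E\int_{\mathbb R}\big(|G_k|-|(1-s)t-c|\big)_+\,dt=\frac{Mv_k}{1-s}\le2Mv_k .
$$

If $s>1/2$, the expected increment is at most $\sqrt{v_k}$, and $\mathbb P(s>1/2)\le2\sqrt{\|v\|_1}$. Summed over $k$, these cases contribute at most $2\sqrt{|S_0|}\,\|v\|_1$. By (1) and $M\ge1$, this is at most $3M\|v\|_1$. The summands of $\Pi_\beta G'$ are then added in the same way. ∎

### A.2. Proof of Theorem 1

We have $\Phi(\hat\theta^{(1)})\ge f^{*\top}\hat\theta^{(1)}$, and the right side has mean $W$. Given the first blocks, $\hat f^\top\hat\theta^{(2)}$ has mean at most $W$. Each is a sum of $2n$ independent terms of range at most $1/n$. By Hoeffding's inequality, each endpoint fails with probability at most $e^{-nr^2}=\delta/2$.

Let $y_i=\hat\theta^{(i)}-\theta$. The difference of the endpoints is
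$$
2r+(\hat f-f^*)^\top y_1+f^{*\top}y_1-\hat f^\top y_2 .
$$
Each of the last two terms has second moment at most $1/(2n)$. The second term is nonnegative by Lemma 1, and its mean is $\mathbb E\hat f^\top y_1$.

Given the first blocks, the posterior mean of $\alpha$ is $\check\alpha=(n\hat\alpha^{(1)}+T\alpha^0)/(n+T)$. Hence $\hat\alpha^{(1)}-\check\alpha=(T/n)(\check\alpha-\alpha^0)$. Since $\hat f$ is a function of these blocks,
$$
\mathbb E\hat f^\top(\hat\alpha^{(1)}-\alpha)=\frac Tn\,\mathbb E\hat f^\top(\alpha-\alpha^0)\le\frac Tn\,\mathbb EW(\alpha,\alpha^0).
$$
The same argument applies to $\beta$ with $-\hat f$.

Finally, under $\pi_{\tau,a}$ we have $T=a\tau$ and $\mathbb EW(\alpha,\alpha^0)\le\frac12\sum_k\sqrt{\operatorname{Var}\alpha_k}\le1/(2\sqrt a)$. ∎

### A.3. Proof of Theorem 2

**Coverage.** Replacing $d$ by $\hat d$ changes $W$ by at most $\epsilon$. Let $g$ equal $f^*$ on $S$ and $1/2$ elsewhere. Let $g'$ equal $-f^*$ on $S'$ and $1/2$ elsewhere. Then
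$$
\Phi(\hat x)+\hat s/2\ge g^\top\hat\alpha^{(2)}+g'^\top\hat\beta^{(2)} .
$$
The weights are nonnegative, so given the first blocks the right side has mean at least $\Phi(\theta)-\epsilon$. Given the first two blocks, $\hat f^\top(\hat\alpha^{(3)}-\hat\beta^{(3)})$ has mean at most $\Phi(\theta)+\epsilon$. Both are sums of $2n$ independent terms of range at most $b/n$. Hoeffding's inequality gives (a).

**Selection.** Let $|B|$ be the entrywise absolute value of $B$, and put
$$
\tilde\alpha=BA\alpha,\qquad \mu=|B|A\alpha,\qquad t_k=\sqrt{\lambda(\mu_k+\lambda)} .
$$
Then $\|\tilde\alpha-\alpha\|_1\le\epsilon$, $\|\mu\|_1\le b$ and $\mathbb EB_{kY}^2\le b\mu_k$. By Bernstein's inequality, with probability at least $1-4/N$,
$$
|\hat\alpha_k^{(1)}-\tilde\alpha_k|\vee|\hat\mu_k-\mu_k|\le\sqrt{2\lambda\mu_k}+\lambda\quad\text{for all }k. \tag{4}
$$
The right side is at most $2t_k$, and also at most $\mu_k/2+2\lambda$. So $(\hat\mu_k+\lambda)/(\mu_k+\lambda)\in[1/5,3]$, and
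$$
k\in S\ \Rightarrow\ \tilde\alpha_k\ge t_k,\qquad k\notin S\ \Rightarrow\ \tilde\alpha_k\le15t_k . \tag{5}
$$
If $k\notin S$ and $\alpha_k>30t_k$, then $\alpha_k\le2(\alpha_k-\tilde\alpha_k)$. Therefore
$$
\|\alpha_{S^c}\|_1\le2\epsilon+\sum_k\alpha_k\mathbf 1\{\alpha_k\le30t_k\}. \tag{6}
$$
We now condition on first blocks for which (4) holds in both documents. The complementary event adds at most $8/N$ to the expected length.

**Decomposition.** In part (b), let $S_0,S_0'$ be the supports of $\alpha,\beta$. In part (c), they are the sets attached to the prior. Put $\zeta=(\hat\alpha^{(2)}-\tilde\alpha)_{S\cap S_0}$. Then
$$
\hat\alpha^{(2)}_S-\alpha=\Pi_\alpha\zeta+\Big[(\mathbf 1^\top\zeta)\alpha+(\hat\alpha^{(2)}-\tilde\alpha)_{S\setminus S_0}+(\tilde\alpha-\alpha)_S-\alpha_{S^c}\Big].
$$
For $k\in S\setminus S_0$, (5) gives $\mathbb E|\hat\alpha_k^{(2)}-\tilde\alpha_k|\le t_k\le\tilde\alpha_k-\alpha_k$. The bracket therefore has expected $\ell_1$ norm at most $b/\sqrt n+2\epsilon+\|\alpha_{S^c}\|_1$.

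Define $\zeta'$ likewise, and let $y=\Pi_\alpha\zeta-\Pi_\beta\zeta'$. The difference of the endpoints of $I_2$ is
$$
2r+\hat f^\top(\hat x-\theta)+\hat s/2-\hat f^\top(\hat\alpha^{(3)}-\hat\beta^{(3)}-\theta).
$$
By Lemma 1 and the Lipschitz property of $R$,
$$
\hat f^\top(\hat x-\theta)\le R(2y)+|f^{*\top}y|+\tfrac52\|\hat x-\theta-y\|_1 .
$$
The variables $f^{*\top}y$ and $\hat s$, and the term from the third blocks, have standard deviations at most $Cb/\sqrt n$ (conditionally on $\hat f$ for the last one). Their means are controlled by (2) and the missed mass. Hence
$$
\mathbb E|I_2|\le C\big(r+\|\alpha_{S^c}\|_1+\|\beta_{S'^c}\|_1\big)+\mathbb ER(2y). \tag{7}
$$

**Part (b).** We may assume $\tau\ell\le n$, since $|I_2|\le1$. Then
$$
\sum_{k\in S_0}t_k\le\sqrt{\tau\lambda(b+\tau\lambda)}\le Cb\sqrt{\tau\ell/N}.
$$
This controls the sum in (6). It also bounds $\mathbb E\|\zeta\|_1$, and $R(2y)\le4(\|\zeta\|_1+\|\zeta'\|_1)$. Now apply (7).

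**Part (c).** We may assume $M\ell\le n$. Put $\bar\mu=|B|A\bar\alpha$ and $\bar t_k^2=\lambda(\bar\mu_k+\lambda)$. These quantities are deterministic, and $t_k\le\bar t_k$ when $\alpha\le\bar\alpha$. The event that the envelope fails costs at most $2/N$. By (1),
$$
\sum_{k\in S_0}\bar t_k^2\le3b\Lambda\lambda .
$$
Each $\alpha_k$ with $k\in S_0$ has density at most $M$. The sum in (6), with $\bar t_k$ in place of $t_k$, thus has prior mean at most $CMb\Lambda\lambda$.

For the last term of (7), apply Lemma 2 to $\xi_i=(2/n)(B_{\cdot Y_i})_{S\cap S_0}$, with $\Xi=4b$. Every vector satisfies $xx^\top\preceq\|x\|_1\operatorname{diag}|x|$. The bound on $\hat\mu_k$ in (4), applied to the second blocks, therefore verifies the hypothesis with $\eta\le8/N$ and
$$
v_k=12\,\bar t_k^2\,\ell^{-1}\mathbf 1\{k\in S_0\},
$$
and with the analogous $v'$. Lemma 3 then bounds the prior mean of this term by $Cb^2M\Lambda/N$. ∎

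### A.4. Proof of Theorem 3

Constants in this proof may depend on the lower bound for $\kappa$.

**Preliminaries.** The Cauchy–Schwarz inequality gives $v^\top H(w)v\ge\kappa^2\|v\|_1^2/\|w\|_1$. By duality,
$$
f^\top H(w)^{-1}f\le\|w\|_1\|f\|_\infty^2/\kappa^2. \tag{8}
$$
Since $H(w)w=\mathbf 1$, the columns of $B(w)$ sum to one, and
$$
f^\top\Sigma(w)f=\min_{c\in\mathbb R}(f-c\mathbf 1)^\top H(w)^{-1}(f-c\mathbf 1). \tag{9}
$$
Both $H(w)^{-1}$ and $\Sigma(w)$ are thus increasing in $w$ and homogeneous of degree one.

By Hoeffding's inequality, $\alpha+t\mathbf 1\le w\le\alpha+3t\mathbf 1$ with probability at least $1-2KN^{-9/2}$. We work on this event and its analogue for $w'$. Since $Kt\to0$, we have $\|w\|_1\le2$ for large $N$.

Let $\xi=B(w)_{\cdot Y}$ for a fresh word $Y$. We have $A\alpha\le Aw$ and $(Aw)_j\ge t\|A_{j\cdot}\|_\infty$. With (8) and (9), this gives
$$
\begin{gathered}
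\mathbb E\xi\xi^\top\preceq H(w)^{-1},\qquad \operatorname{Cov}\xi\preceq\Sigma(w),\\
\xi^\top H(w)\xi\le\frac{2n}{9\log N},\qquad \|\xi\|_1\le\frac{C\sqrt N}{\log N}.
\end{gathered} \tag{10}
$$
Write $y_i=\hat\theta^{(i)}-\theta$ for $i=2,3$.

**Coverage.** Condition on the first two blocks and fix $f\in\mathcal F$. By (10), $\sqrt m f^\top y_3$ is a sum of independent centered terms bounded by $C/\log N$. Its variance $\sigma^2$ is at most $\|f\|_Q^2$.

If $\sigma\ge e_N^2$, the Berry–Esseen error is $O(e_N^2)$. Otherwise, Chebyshev's inequality gives $\mathbb P(|\sqrt mf^\top y_3|>e_N)\le e_N^2$. In both cases, and for either sign,
$$
\mathbb P\big(\pm\sqrt mf^\top y_3>z\|f\|_Q+e_N\big)\le\delta/2+Ce_N^2 .
$$
For the lower endpoint, take $f=\hat f$ and use $\hat f^\top\theta\le W$. For the upper endpoint, take $f=f^*$ and use $\hat q\ge f^{*\top}\hat\theta^{(3)}+z\|f^*\|_Q/\sqrt m$. This proves (a).

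**Negligibility of the nonlinear terms.** We use two published inequalities.

- By semidefinite duality and [15], every positive semidefinite matrix $V$ satisfies $V\preceq\operatorname{diag}v$ for some $v$ with $\|v\|_1\le\frac\pi2\max_{\|f\|_\infty\le1}f^\top Vf$.
- Suppose that independent positive semidefinite $K\times K$ matrices have norm at most $\rho$, and that their expected sum has norm at most $\mu$. Then their sum has norm at most $e^2\mu$ with probability at least $1-K\exp(-e^2\mu/\rho)$ [22].

Apply the first inequality, with (8), to $V=H(\bar\alpha+3t\mathbf 1)^{-1}$. It gives a deterministic $\bar v$ with $\|\bar v\|_1\le C\Lambda$ such that $H(w)^{-1}\preceq\operatorname{diag}\bar v$ whenever $\alpha\le\bar\alpha$.

Apply the second inequality, with (10), to the matrices $H(w)^{1/2}\xi_i\xi_i^\top H(w)^{1/2}$. For a block of size $n'\in\{n,m\}$, it gives $\sum_i\xi_i\xi_i^\top\preceq e^2n'\operatorname{diag}\bar v$, except with probability $N^{-30}$.

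The estimation errors sum to zero, so $\Pi_\alpha$ and $\Pi_\beta$ leave them unchanged. The same holds for the two Gaussian components of $Z$, whose covariances are also at most $\operatorname{diag}\bar v$. Lemmas 2 and 3 now show that, on the envelope event, the three variables
$$
R(2y_2),\qquad R(2y_3),\qquad R(2Z/\sqrt m) \tag{11}
$$
have expectation $O(M\Lambda/n)=o(N^{-1/2})$.

**The endpoints.** By Lemma 1 and (11), $\varrho=W-\hat f^\top\theta$ is $o_{\mathbb P}(N^{-1/2})$. Also $R(y)\ge\{(\hat f-f^*)^\top y\}_+-\varrho$ for every $y$. Taking $y=Z/\sqrt m$ gives
$$
\|\hat f-f^*\|_Q\le\sqrt{2\pi m}\,\big\{\varrho+\mathbb E_ZR(Z/\sqrt m)\big\}=o_{\mathbb P}(1).
$$
By (10), $(\hat f-f^*)^\top y_3=o_{\mathbb P}(N^{-1/2})$. The lower endpoint therefore equals
$$
W+f^{*\top}y_3-z\|f^*\|_Q/\sqrt m+o_{\mathbb P}(N^{-1/2}).
$$

Convexity and (11) give $\mathbb E_ZR(y_3+Z/\sqrt m)=o_{\mathbb P}(N^{-1/2})$. By (8), $\|f^*\|_Q$ is bounded. Hence the upper endpoint equals
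$$
W+f^{*\top}y_3+z\|f^*\|_Q/\sqrt m+o_{\mathbb P}(N^{-1/2}).
$$
This proves (b).

Under the condition in (c), we have $\alpha\le w\le(1+o_{\mathbb P}(1))\alpha$, and similarly for $w'$. Monotonicity and homogeneity of $\Sigma$ finish the proof. ∎

### A.5. Proof of Theorem 4

We first construct the perturbation. It moves the mass near zero onto zero, and restores the low-order moments at a much smaller cost.

**Lemma 4.** *There is a universal $c_0\in(0,1]$ with the following property. Let $D\ge5$ be odd, let $\gamma\in(0,1]$, and put $h=c_0\gamma/D$. Then some function $\rho$ on $[-1,1]$ satisfies*
$$
|\rho|\le1,\qquad \int|z\rho(z)|\,dz\le\frac{\gamma h^2}{1600},
$$
*and the signed measure $\nu=2h\delta_0-\mathbf 1_{[-h,h]}\,dz+\rho\,dz$ annihilates all polynomials of degree at most $D$.*

*Proof.* Let $\omega(z)=\min\{1,(D|z|)^{-4}\}$ and $V(z)=\{T_D(z)/(Dz)\}^4$, where $T_D$ is the Chebyshev polynomial. Since $|T_D(z)|=|\sin(D\arcsin z)|$, the polynomial $V$ satisfies $0\le V\le\omega$ on $[-1,1]$. It also satisfies $V\ge(2/\pi)^4$ for $|z|\le1/D$.

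For a polynomial $F$ of degree at most $5D$, apply the Nikolskii and Bernstein inequalities to the trigonometric polynomial $F(\cos\varphi)\sin\varphi$. They give
$$
\sup_{|z|\le1/3}|F^{(i)}(z)|\le CD^{i+1}\int_{-1}^1|F|,\qquad i=0,1,2.
$$
Use this for $F=V$ and for $F=PV$, where $\deg P\le D$, and differentiate $P=PV/V$ twice. This yields $|P''|\le CD^3\int|P|\omega$ on $[-1/D,1/D]$. Therefore
$$
\Big|\int_{-h}^h\{P(z)-P(0)\}\,dz\Big|\le C(hD)^3\int_{-1}^1|P|\,\omega .
$$
By the Hahn–Banach theorem, the functional inside the absolute value equals $\int P\rho$ for some $\rho$ with $|\rho|\le C(hD)^3\omega$. Then $\nu$ annihilates $P$, and $\int|z\rho|\le 2Ch^3D$. Choose $c_0$ small. ∎

We also need the kink that the margin creates. Suppose that $\theta_k=0$. Keeping the other coordinates of $f^*$ fixed, the Lipschitz constraints allow its $k$th coordinate to range over
$$
\Big[\max_{l\ne k}(f^*_l-d_{kl}),\ \min_{l'\ne k}(f^*_{l'}+d_{kl'})\Big].
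$$
By (3), this interval has length at least $\gamma$, and every choice in it is optimal. So for each $k'\ne k$ there is $\lambda\in[-1,1]$ such that
$$
\tfrac\gamma2|t|\le\Phi\big(\theta+t(e_k-e_{k'})\big)-\Phi(\theta)-\lambda t\le2|t|\quad\text{for all }t. \tag{12}
$$

Words can be simulated from their topic labels. We may therefore let $I$ be any honest randomized interval based on the label counts.

**Step 1: the parametric term.** Fix $(\alpha,\beta)$ and let $V=\operatorname{Var}_\alpha f^*+\operatorname{Var}_\beta f^*\le1/2$. With $t=1/(4\sqrt N)$, set
$$
\alpha_k'=\alpha_k\{1+t(f^*_k-f^{*\top}\alpha)\},\qquad \beta_k'=\beta_k\{1-t(f^*_k-f^{*\top}\beta)\}.
$$
This increases the distance by at least $tV$. The Kullback–Leibler divergence between the two sampling laws is at most $Nt^2V$, so their total variation distance is at most $1/8$. Honesty gives $\mathbb E_{\alpha,\beta}|I|\ge3tV/8$.

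It remains to show that $\mathbb EV\ge c\gamma^2$. Put
$$
o=\sum_k\alpha_k\wedge\beta_k,\qquad \chi=\sum_k\frac{\theta_k^2}{\alpha_k+\beta_k}.
$$
Since $W=f^{*\top}\alpha-f^{*\top}\beta$, we have $oW^2\le2V$. The Cauchy–Schwarz inequality applied to $W=\sum_k\theta_k(f_k^*-f^{*\top}\alpha)$ then gives
$$
W^2\le\chi(V+W^2)\le3\chi V/o .
$$
By (3), $W\ge\gamma\|\theta\|_1/4$. Moreover $\chi\le2\|\sqrt\alpha-\sqrt\beta\|_2^2$, and comparison with the uniform vector gives $\mathbb E\chi\le8/a$. Consequently,
$$
\mathbb EV\ge c\,a\gamma^2\big(\mathbb E\,\|\theta\|_1\sqrt o\big)^2 .
$$

For a small universal $c$, each active coordinate satisfies both $|\theta_k|\ge c/(\tau\sqrt a)$ and $\alpha_k\wedge\beta_k\ge c/\tau$ with probability at least $3/4$. This follows from the density bound in Section 4.1, together with Chebyshev's inequality when $a$ is large. With probability at least $1/2$, at least half of the active coordinates have both properties. Thus $\mathbb E\|\theta\|_1\sqrt o\ge c/\sqrt a$, and $\mathcal L_N(\pi_{\tau,a})\ge c\gamma^2/\sqrt N$.

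From now on we may assume that
$$
\Delta_0:=\frac{\gamma^3\tau\sqrt a}{N\log N}\ge\frac{C_0}{\sqrt N} \tag{13}
$$
for a large universal constant $C_0$. Since $a\tau\le N$, this forces $\tau$ and $N$ to be large.

**Step 2: pairs of topics.** Number the active topics $1,\dots,\tau$. For $j\le\lfloor\tau/2\rfloor$, define
$$
s_j=\alpha_{2j-1}+\alpha_{2j},\qquad x_j=\alpha_{2j-1}/s_j,\qquad c_j=\beta_{2j-1}/s_j .
$$
The $x_j$ are i.i.d. Beta$(a,a)$ and independent of $(s,\beta)$.

Let $n_j$ count the labels of the first document in pair $j$, and let $y_j$ count those equal to $2j-1$. Let $\mathcal G$ be generated by $s$, $\beta$, $(n_j)$ and the second document. Given $\mathcal G$ and $x$, the $y_j$ are independent Binomial$(n_j,x_j)$.

Call $j$ *good* if $1/\tau\le s_j\le3/\tau$ and $|c_j-\frac12|\le1/(4\sqrt a)$. This property depends only on $(s,\beta)$.

Represent $\alpha$ and $\beta$ as normalized independent Gamma$(a)$ variables. Each of these lies in $a\pm\sqrt a/20$ with probability bounded below uniformly in $a\ge1$. Both of their averages lie in that range with probability at least $1-800/\tau$. When the two averages and the three variables defining $c_j$ all lie there, $j$ is good. So with probability at least $1-C/\tau$, there are at least $c\tau$ good pairs.

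**Step 3: an indistinguishable prior.** Let $D$ be the smallest odd integer at least $4\log_2N$, and put $w^2=\tau D/(360N)$. Our assumption on $a\tau$ gives $w\le1/(12\sqrt a)$. For good $j$, the Beta$(a,a)$ density is therefore at least $2c_1\sqrt a$ on $[c_j-w,c_j+w]$, for a universal $c_1>0$.

Put $q=c_1w\sqrt a\le1$. For each good $j$, add to the law of $x_j$ the image of $q\nu$ under $z\mapsto c_j+wz$. Since $\nu$ has total mass zero and $\nu\ge-2\,dz$, the result is a probability measure. Keep the law of $(s,\beta)$ and the conditional independence of the $x_j$. Call the resulting prior $\pi'$.

By Chernoff's bound, all good pairs have $n_j\le6N/\tau$, except with probability $N^{-3}$. For such a pair, let $L_y(z)$ be the Binomial$(n_j,c_j+wz)$ probability of $y$. Expand the likelihood ratio $L_y(z)/L_y(0)$ as a product over the Bernoulli trials. Its coefficient of $z^k$ has $L^2$ norm
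$$
\binom{n_j}{k}^{1/2}\Big(\frac{w^2}{c_j(1-c_j)}\Big)^{k/2}
$$
under $L_\cdot(0)$. For $k\ge D$ this is at most $2^{-k}$, because $n_jw^2\le D/60$ and $c_j(1-c_j)\ge3/16$. The measure $\nu$ has total variation at most $6$, so
$$
\sum_y\Big|\int z^iL_y(z)\,d\nu(z)\Big|\le12\cdot2^{-D}\le12N^{-4},\qquad i=0,1. \tag{14}
$$
Taking $i=0$ shows that the laws of $(\mathcal G,y)$ under the two priors are within $CN^{-3}$ in total variation.

**Step 4: the posterior means differ.** Fix a realization of $\mathcal G$ in the high-probability events of Steps 2 and 3. Under either prior, the posterior of $x$ given $y$ is a product measure. We pass from one posterior to the other by replacing one good coordinate at a time.

Let $P_j,P_j'$ be the two marginal probabilities of the observed $y_j$. Let $\mu_j,\mu_j'$ be the two posteriors of $x_j$, and write $L=L_{y_j}$. Holding the other coordinates fixed, let $\phi(x_j)$ be $W$ minus its value at $x_j=c_j$. Bayes' formula gives
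$$
\int\phi\,d\mu_j-\int\phi\,d\mu_j'=\frac1{P_j}\Big\{(P_j'-P_j)\int\phi\,d\mu_j'-q\int\phi(c_j+wz)L(z)\,d\nu(z)\Big\}.
$$
At $x_j=c_j$ we have $\theta_{2j-1}=0$, so (12) applies with $t=s_jwz$. Since $|\phi|\le1$, the last display is at least $U_j-U_j'$, where
$$
U_j=\frac{\gamma s_jwq}{2P_j}\int_{-h}^h|z|L(z)\,dz,
$$
$$
U_j'=\frac1{P_j}\Big\{2s_jwq\int|z\rho(z)|L(z)\,dz+\Big|\int zL\,d\nu\Big|+\Big|\int L\,d\nu\Big|\Big\}.
$$
These nonnegative quantities depend only on $y_j$. In particular, they do not depend on the other coordinates of $x$. The posterior means of $W$ therefore differ by at least $\sum_j(U_j-U_j')$, where the sum is over good pairs.

Now average over $y$ under $\pi_{\tau,a}$, using $\sum_yL_y=1$. Lemma 4 and (14) give
$$
\mathbb EU_j=\tfrac12\gamma s_jwqh^2,\qquad \mathbb EU_j'\le\tfrac1{400}\mathbb EU_j+24N^{-4}.
$$
Put $\Delta=\sum_j\mathbb EU_j$. Substituting the values of $w$, $q$ and $h$ shows that $\Delta\ge c\Delta_0$.

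Since $P_j\ge2q\int_{-h}^hL$, we have $U_j\le s_jwh\le3/\sqrt N$. The $U_j$ are independent, so $\operatorname{Var}\sum_jU_j\le3\Delta/\sqrt N$. By (13) and the inequalities of Chebyshev and Markov, with probability at least $0.96$,
$$
\sum_jU_j\ge\Delta/2\qquad\text{and}\qquad\sum_jU_j'\le\Delta/4 .
$$
On this event the posterior means differ by at least $\Delta/4$.

**Step 5: both posteriors concentrate.** The distance is $s_j$-Lipschitz in $x_j$. Under either prior, comparison with the estimator $y_j/n_j$ bounds the expected posterior variance of $x_j$ by $1/\{2(n_j+1)\}$. This bound is trivially true when $n_j=0$. The Efron–Stein inequality gives
$$
\mathbb E\operatorname{Var}(W\mid\mathcal G,y)\le\sum_j\mathbb E\frac{s_j^2}{2(n_j+1)}\le\frac1{2N},
$$
where we used $\mathbb E\{(n_j+1)^{-1}\mid s\}\le1/(Ns_j)$.

Draw $(\mathcal G,y)$ and $I$ under $\pi_{\tau,a}$, and then draw $W$ and $W'$ from the two posteriors. If $C_0$ is large, Steps 2–4 and Chebyshev's inequality give $W-W'\ge c\Delta_0$ with probability at least $0.9$.

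By honesty and Step 3, $I$ contains both $W$ and $W'$ with probability at least $1-2\delta-CN^{-3}$. Hence $|I|\ge c\Delta_0$ with probability at least $1/3$ under $\pi_{\tau,a}$. Together with Step 1, this proves the theorem. ∎

### A.6. Proof of Theorem 5

The lower bound is Theorem 4 with $\gamma=a=1$. For the upper bound we follow the localization scheme of [10], using one-sided polynomial approximations.

By Freud's theorem [8], for every $D\ge1$ there are polynomials $P_\pm$ of degree at most $D$ such that
$$
P_-(z)\le|z|\le P_+(z)\ \text{ on }[-1,1],\qquad \int_{-1}^1(P_+-P_-)\le C/D^2. \tag{15}
$$
Their $L^1$ norms are bounded, so their coefficients are at most $C^D$.

**Localization.** Let $n=N/4$ and $L=\log N$. Extract two independent samples of Poisson$(n)$ size from each document. Return $[0,1]$ on the exponentially unlikely event that the labels run out.

Put $u_k=n(\alpha_k+\beta_k)$ and $x_k=n\theta_k$. Let $\hat u_k$ and $\hat x_k$ be the sum and the difference of the counts in the first samples. Let $w_k$ be the smallest power of two that is at least $18\sqrt{L(\hat u_k+L)}$. By Bernstein's inequality, with probability at least $1-4N^{-2}$, for all $k$,
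$$
6\sqrt{L(u_k+L)}\le w_k\le C\sqrt{L(u_k+L)},\qquad |\hat x_k-x_k|\le w_k/2. \tag{16}
$$
Call $k$ *ambiguous* if $|\hat x_k|\le w_k/2$. On (16), an ambiguous $k$ has $|x_k|\le w_k$. Every other $k$ has $\operatorname{sign}\hat x_k=\operatorname{sign}x_k$.

**The interval.** Let $X_k,X_k'$ be the counts in the second samples. If $k$ is not ambiguous, estimate $|x_k|$ by $\operatorname{sign}(\hat x_k)(X_k-X_k')$, which has variance $u_k$.

If $k$ is ambiguous, estimate $w_kP_\pm(x_k/w_k)$ without bias as follows. For complex $s$, the variable $(1+s)^{X_k}(1-s)^{X_k'}$ has mean $e^{sx_k}$. Its squared modulus has mean $\exp(2x_k\operatorname{Re}s+u_k|s|^2)$. Its $j$th derivative at zero is therefore unbiased for $x_k^j$.

Cauchy's formula on $|s|=D/w_k$ bounds the $L^2$ norm of this derivative by $e^{2D}w_k^j$, for $j\le D\le L$. The resulting estimators have variance at most $C^Dw_k^2$. Choose $D=\lfloor c\eta L\rfloor$ so that $C^D\le N^{\eta/4}$.

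Let $\hat T_\pm$ be the sums of the estimates over all $k$, and put
$$
I=\Big[\frac{\hat T_--r}{2n},\ \frac{\hat T_++r}{2n}\Big],\qquad r^2=\frac4\delta\Big(2n+N^{\eta/4}\sum_{k\text{ ambiguous}}w_k^2\Big).
$$
On (16), the conditional means of $\hat T_-$ and $\hat T_+$ enclose $2nW$, and their conditional variances are at most $\delta r^2/4$. Chebyshev's inequality shows that $I$ is honest for large $N$.

**Average length.** Under $\pi_{K,1}$, the density of $(u_k,x_k)$ is at most $C(K/n)^2e^{-Ku/n}$. Given $u_k$, (16) allows only a bounded number of values of $w_k$. Integrating (15) in $x$, the average contribution of coordinate $k$ to the mean of $\hat T_+-\hat T_-$ on (16) is at most
$$
C\int_0^\infty\Big(\frac Kn\Big)^2e^{-Ku/n}\,\frac{L(u+L)}{D^2}\,du\le\frac{C_\eta}L .
$$

The same density bound shows that, on (16),
$$
\mathbb E\sum_{k\text{ ambiguous}}w_k^2\le CK\int_0^\infty\Big(\frac Kn\Big)^2e^{-Ku/n}\{L(u+L)\}^{3/2}du\le C_\eta L^{3/2}\sqrt{NK}.
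$$
Since $K\le N^{1-\eta}$, this gives $\mathbb Er\le C_{\eta,\delta}\sqrt N$ on that event. Therefore
$$
\mathbb E|I|\le C_{\eta,\delta}\Big(\frac1{\sqrt N}+\frac K{N\log N}\Big). \qquad ∎
$$
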